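# Critical points and minimax exponents in Berkson regression under normal measurement error and bounded design

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Berkson regression with normal measurement error and a regression function with $\beta$ derivatives, Meister (2010) proved the lower bound $(\log n)^{-\beta}$ and attained it, up to iterated logarithms, from a bounded design. We determine how far the exponent improves when the function has no flat points in the interval of interest. We assume that the function and its $\beta$ derivatives are bounded, and that the centred regression errors share one unknown distribution with bounded variance. If the slope stays away from zero and $\beta\ge2$, the minimax squared error has the exact order $(\log n/\log\log n)^{-2\beta}$. If the first $k$ derivatives are nowhere simultaneously small, where $2\le k<\beta$, the minimax exponent is $\beta(1+1/k)$ for squared uniform loss and $\beta(1+1/k)+1/(2k)$ for integrated squared loss. One estimator attains all these exponents. The lower bounds hold for every design and for known normal regression errors, provided the smoothness ball is large enough. Linear estimators cannot improve on the exponent $\beta$, and neither boundedness nor the common error distribution can be dropped.

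*AMS subject classifications:* 62G08, 62C20

*Keywords:* Berkson error; Critical points; Deconvolution; Minimax rates; Super-resolution

## 1. Introduction

In the Berkson model [1], the covariate which acts on the response is a random perturbation of the recorded one. The data are $(X_j,Y_j)$, $j=1,\dots,n$, where

$$Y_j=g(X_j+\delta_j)+\varepsilon_j. \tag{1}$$

The design and all the errors are mutually independent, the $\delta_j$ are $N(0,\sigma^2)$ with known $\sigma>0$, and the $\varepsilon_j$ are centred with bounded variance. We wish to estimate $g$ on an interval $S=[a,b]$.

The usual nonparametric approach deconvolves the conditional mean of $Y_j$; see Delaigle et al. [2], and Proksch et al. [3] for confidence bands. Meister [4] used the analyticity of this mean to recover $g$ on any $S$ from a design confined to a compact interval. For functions with $\beta$ derivatives, his estimator has mean integrated squared error (MISE) $O(d_n^{-\beta})$, where

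$$d_n=\log n/\log\log n .$$

He also proved the minimax lower bound $(\log n)^{-\beta}$, which is the familiar rate of normal deconvolution [5]. This appears to leave room only for iterated logarithms.

The two hypotheses behind that lower bound are, however, nearly constant. Lower bounds in deconvolution can usually be moved to another centre by adding a fixed smooth function. We show that this fails in model (1). Suppose that $g$ and its first $\beta$ derivatives are bounded, and that the $\varepsilon_j$ have a common, unknown law. For a sufficiently large smoothness ball we obtain the following minimax rates.

| Condition on $S$ | Squared uniform loss | MISE |
|---|---|---|
| $\lvert g'\rvert\ge\kappa$, with $\beta\ge2$ | $d_n^{-2\beta}$ | $d_n^{-2\beta}$ |
| $\max_{1\le j\le k}\lvert g^{(j)}\rvert\ge\kappa$, with $2\le k<\beta$ | $(\log n)^{-\beta(1+1/k)}$ | $(\log n)^{-\beta(1+1/k)-1/(2k)}$ |

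The first line is exact up to constants, and the second up to powers of $\log\log n$. Thus a non-vanishing slope squares the rate of [4]. For $\beta\ge3$, non-degenerate turning points, which are the generic kind, give the MISE exponent $3\beta/2+1/4$. No shape condition is imposed outside $S$, and $S$ may be disjoint from the design interval.

The gain comes from the whole conditional law of the response. Information beyond the mean has been used by Wang [6] in parametric Berkson models, by Schennach [7] together with an instrument, and by Shen and Meinshausen [8] to extrapolate monotone functions. That a compactly supported law can be deconvolved to resolution $1/d_n$ is known from Meister [9] and from Rigollet and Weed [10]. Those papers require knowledge of the error law, or of its characteristic function near zero. Marx et al. [11] study the deterministic problem of recovering a function from moments of the measure on its graph. To our knowledge, neither the rates above nor their dependence on the order of the critical points has been obtained before.

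Section 2 defines the estimator and explains the exponents. Section 3 states the upper and lower bounds, and Section 4 contains the proofs.

## 2. Methodology

Fix an integer $\beta\ge2$ and positive constants $L,\kappa,C_\varepsilon$. For $1\le k<\beta$, put

$$\mathcal H=\{g\in C^\beta(\mathbb R):\ \|g^{(j)}\|_\infty\le L,\ j=0,\dots,\beta\},$$

$$\mathcal H_k=\Big\{g\in\mathcal H:\ \max_{1\le j\le k}|g^{(j)}(x)|\ge\kappa\ \text{ for all }x\in S\Big\}.$$

These classes lie in the class of [4] with the same $\beta$ and suitable constants. Let $\mathcal F$ be the set of laws with mean zero and variance at most $C_\varepsilon$. Unless stated otherwise, all $\varepsilon_j$ have the same law $F\in\mathcal F$.

We write $\phi$ for the standard normal density and $f^{ft}(\xi)=\int e^{i\xi v}f(v)\,dv$. The conditional characteristic function of $Y_j$ given $X_j=x$ is

$$\Phi_{g,F}(x,t)=F^{ft}(t)\int e^{itg(x+\sigma v)}\phi(v)\,dv .$$

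With $t_0=C_\varepsilon^{-1/2}$, every $F\in\mathcal F$ satisfies $|F^{ft}|\ge1/2$ on $[-t_0,t_0]$. Order the design as $X_{(1)}\le\dots\le X_{(n)}$, let $Y_{(j)}$ be the corresponding responses, and set

$$\Delta_n(g,F)=\int_{-t_0}^{t_0}\max_{l<n}\Big|\sum_{j\le l}(X_{(j+1)}-X_{(j)})\big\{e^{itY_{(j)}}-\Phi_{g,F}(X_{(j)},t)\big\}\Big|^2dt .$$

Our estimator $\hat g$ is the first component of a pair in $\mathcal H\times\mathcal F$ with

$$\Delta_n(\hat g,\hat F)\le\inf_{\mathcal H\times\mathcal F}\Delta_n+1/n. \tag{2}$$

For a measurable choice, take the first admissible member of a fixed sequence of pairs whose functions $\Phi_{g,F}$ are dense for locally uniform convergence. The estimator uses $\beta$, $L$ and $C_\varepsilon$, but not $k$, $\kappa$ or $S$. It serves to establish rates, and we do not address its computation.

The following heuristic describes the proof. The data determine the graph of $g$ to horizontal resolution $1/A$ and vertical resolution $1/A^2$, where $A\asymp\sqrt{d_n}$. Deconvolving the mean uses only the horizontal resolution. Where $g'\ne0$, the vertical resolution can be converted into a horizontal one of the same order.

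At a critical point the two must be combined. The vertical resolution isolates a band of height $1/A$ with an error $e^{-cA}$. The curve $y=x^k$ stays in this band over a length $A^{-1/k}$. A function concentrated on such an interval, up to an error $e^{-cA}$, can be tested against polynomials of degree nearly $A$ on that interval. The resulting resolution is $A^{-1-1/k}$, which gives the squared error $A^{-2\beta(1+1/k)}$.

## 3. Asymptotics

Both the fixed and the random designs of [4] satisfy the following requirement.

**Condition D.** All $X_j$ lie in a fixed compact interval $J$. For some $c_0>0$, with probability $1-O(1/n)$, we have $X_{(n)}-X_{(1)}\ge c_0$ and $\max_j(X_{(j+1)}-X_{(j)})\le n^{-1/2}$.

Throughout, $n$ is sufficiently large. The letters $C,c$ denote positive constants which depend only on the fixed parameters of the model and the classes. In Lemmas 1–4 and in the proof of Theorem 1 we take $\sigma=1$ and $L\ge1$. This is achieved by rescaling the covariate and changing $L$ and $\kappa$.

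**Lemma 1.** *Assume Condition D and put $I=[X_{(1)},X_{(n)}]$. Uniformly in $g\in\mathcal H$ and $F\in\mathcal F$, there is an event $\Omega_n$ of probability $1-O(n^{-1/4})$ on which $I$ has length at least $c_0$ and*

$$|\Phi_{\hat g,\hat F}-\Phi_{g,F}|\le Cn^{-1/20}\quad\text{on }I\times[-t_0,t_0].$$

Put $\eta=\hat g-g$ and define the entire functions

$$T_g(\xi,t)=\int e^{i\xi u+itg(u)}\phi(u)\,du,\qquad U(\xi)=\int e^{i\xi u}\eta(u)\phi(u)\,du,$$

$$D(\xi,\xi',t)=T_{\hat g}(\xi,t)T_g(\xi',t)-T_g(\xi,t)T_{\hat g}(\xi',t).$$

The determinant $D$ eliminates the error laws, like the cross-relation used in blind deconvolution [12]. This matters because $F^{ft}$ need not be analytic.

**Lemma 2.** *There is $c_1>0$ such that, with $A=c_1\sqrt{d_n}$, the following holds on $\Omega_n$. For complex $|\xi|,|\xi'|\le A$ and $|t|\le A^2$,*

$$|U(\xi)|+|D(\xi,\xi',t)|\le Ce^{-3A^2}. \tag{3}$$

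*Moreover,*

$$|\eta(x)|\le CA^{-\beta}\quad\text{for }|x|\le A/2. \tag{4}$$

The next lemma replaces the ratio $F^{ft}/\hat F^{ft}$ by a bounded analytic function on a disc with radius of order $d_n$. Its proof calibrates the errors at a near-maximum and a near-minimum of $g$.

**Lemma 3.** *There is $c_2>0$ such that, with $B=c_2A^2$, the following holds on $\Omega_n$. Some function $\gamma$, holomorphic and bounded by $C$ on $\{|t|\le2B\}$, satisfies*

$$|T_{\hat g}(\xi,t)-\gamma(t)T_g(\xi,t)|\le Ce^{-A^2/2}\quad\text{for real }|\xi|\le A,\ |t|\le B, \tag{5}$$

*and $|\gamma(0)-1|+|\gamma'(0)|\le Ce^{-A^2/4}$.*

We also need to know where the graph of $g$ meets a thin horizontal band. Put $\ell=\min\{1,\kappa/(2L)\}$.

**Lemma 4.** *Let $2\le k<\beta$, $g\in\mathcal H_k$ and $0<\tau<1$. There is a continuous function $\rho_0$ on $S$ with*

$$2\tau/L\le\rho_0(x)\le C\tau^{1/k},\qquad \int_S\rho_0(x)^{2\beta}dx\le C\tau^{(2\beta+1)/k},$$

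*which has the following property. For each $x\in S$, the set $\{|v|\le\ell:|g(x+v)-g(x)|\le6\tau\}$ is covered by $\{|v|\le\rho_0(x)\}$ and at most $k$ sets $\{\rho_i/2\le|v|\le\rho_i\}$, where $\rho_0(x)<\rho_1\le\rho_2\le\dots\le\ell$.*

For an estimator $\tilde g$, write

$$R_\infty(\tilde g)=E\sup_{x\in S}|\tilde g(x)-g(x)|^2,\qquad R_2(\tilde g)=E\int_S|\tilde g(x)-g(x)|^2dx,$$

and put $s_k=\beta(1+1/k)$.

**Theorem 1.** *Under Condition D, the estimator (2) satisfies the following bounds, uniformly in $F\in\mathcal F$ and in $g$ from the stated class.*

*(a) On $\mathcal H$, we have $R_\infty(\hat g)\le Cd_n^{-\beta}$.*

*(b) On $\mathcal H_1$, we have $R_\infty(\hat g)\le Cd_n^{-2\beta}$.*

*(c) On $\mathcal H_k$ with $2\le k<\beta$, we have*

$$R_\infty(\hat g)\le(\log n)^{-s_k}(\log\log n)^{C},\qquad R_2(\hat g)\le(\log n)^{-s_k-1/(2k)}(\log\log n)^{C}.$$

The lower bounds rest on moment matching, a standard device for normal mixtures [10,13]. Here mixed moments of the covariate and the regression function must be matched.

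**Lemma 5.** *Let the $\varepsilon_j$ be $N(0,\varsigma^2)$ with $\varsigma>0$. Let $g_1,g_2$ be continuous, $2\pi$-periodic and bounded by $2$. Suppose that*

$$\int_0^{2\pi}e^{ijx}\{g_1(x)^l-g_2(x)^l\}\,dx=0 \tag{6}$$

*for all integers $|j|\le\lceil3\sqrt{\log n}/\sigma\rceil$ and $1\le l\le\lceil5d_n\rceil$. Then, for every design, the laws of the data under $g_1$ and $g_2$ have total variation distance $O(1/n)$.*

**Theorem 2.** *Let the $\varepsilon_j$ be $N(0,\varsigma^2)$ with known $\varsigma>0$, and let $L$ be sufficiently large in terms of $\beta$, $\kappa$ and $S$. For every design and every estimator $\tilde g$,*

$$\sup_{g\in\mathcal H_1}R_2(\tilde g)\ge c\,d_n^{-2\beta},$$

*and, for $2\le k<\beta$,*

$$\sup_{g\in\mathcal H_k}R_\infty(\tilde g)\ge\frac{(\log n)^{-s_k}}{(\log\log n)^{C}},\qquad \sup_{g\in\mathcal H_k}R_2(\tilde g)\ge\frac{(\log n)^{-s_k-1/(2k)}}{(\log\log n)^{C}}.$$

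Since $R_2\le(b-a)R_\infty$, Theorems 1 and 2 give the table in Section 1. In particular, neither an unbounded design nor the knowledge that the errors have a given normal law would improve the exponents. For $k\ge2$ we do not determine the exact power of $\log\log n$.

The last theorem shows that our two additional assumptions are needed. It also shows that the gain is out of reach for linear estimators such as the one in [4].

**Theorem 3.** *Let $L$ be sufficiently large. In each of the following cases, the maximal MISE over $\mathcal H_1$ is at least $c(\log n)^{-\beta}$.*

*(a) The errors are $N(0,\varsigma^2)$ with $\varsigma>0$, and the estimator has the form $\sum_jw_j(x)Y_j$ with weights depending only on the design.*

*(b) The estimator is arbitrary, the design is fixed, $C_\varepsilon$ is sufficiently large, and the maximum is also taken over error laws in $\mathcal F$ which may vary with $j$.*

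*(c) The estimator is arbitrary, the errors are as in (a), and the bound $|g|\le L$ in the definition of $\mathcal H_1$ is relaxed to $|g(x)|\le L(1+|x|)$.*

## 4. Proofs

We use the following classical inequalities of Bernstein, Markov and Videnskii; see [14, Chapter 5].

**(P1)** If a polynomial $P$ of degree $p$ is bounded by $1$ on $[-1,1]$, then $|P'|\le p^2$ there. For complex $y$, we have $|P(y)|\le|y+\sqrt{y^2-1}|^p$, with the branch of larger modulus. In particular, $|P(y)|\le e^{Cp|\operatorname{Im}y|}$ for $|y|\le1/2$.

**(P2)** If a trigonometric polynomial $P$ of degree $p$ is bounded by $1$ on $\mathbb R$, then $|P'|\le p$ on $\mathbb R$ and $|P(z)|\le e^{p|\operatorname{Im}z|}$ for complex $z$.

**(P3)** If a trigonometric polynomial $P$ of degree $p$ is bounded by $1$ on an interval of length $\pi$, then $|P'|\le Cp^2$ on that interval.

Fix an even Schwartz function $K$ such that $K^{ft}$ takes values in $[0,1]$, vanishes outside $[-1,1]$ and equals $1$ near zero. Then $\|K^{(j)}\|_\infty\le1$ for all $j$. With $K_h(v)=K(v/h)/h$, Taylor's formula gives

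$$\Big|\int K_h(v)f(v)\,dv-f(0)\Big|\le Ch^\beta\|f^{(\beta)}\|_\infty. \tag{7}$$

**Proof of Lemma 1.** Condition on a design which satisfies the inequalities in Condition D. The squared spacings sum to $O(n^{-1/2})$, so Doob's inequality gives $E\Delta_n(g,F)=O(n^{-1/2})$ at the true pair. With probability $1-O(n^{-1/4})$, therefore, both $\Delta_n(g,F)$ and $\Delta_n(\hat g,\hat F)$ are at most $2n^{-1/4}$.

The function $\Phi_{\hat g,\hat F}-\Phi_{g,F}$ is bounded by $2$ and has a uniformly bounded Lipschitz constant. Let $\epsilon$ be its maximal modulus on $I\times[-t_0,t_0]$. On a square of side $c\epsilon$ in this rectangle, it stays within $\epsilon/2$ of a number of modulus $\epsilon$.

Suppose that this side exceeds $4n^{-1/2}$, since otherwise there is nothing to prove. For each $t$ in the square, sum the function over the design points in the square, with the spacings as weights. The sum has modulus at least $c\epsilon^2$ and is a difference of two partial sums. Squaring and integrating in $t$ gives

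$$c\epsilon^5\le\Delta_n(g,F)+\Delta_n(\hat g,\hat F)\le4n^{-1/4}.\qquad\blacksquare$$

**Proof of Lemma 2.** We extrapolate by truncated expansions, as in [4,9,15]. Let $G$ be either $U$ or $D$, and put $\mathbb D(s)=\{|\xi|,|\xi'|\le s,\ |t|\le s^2\}$. Then $|G|\le Ce^{3Ls^2}$ on $\mathbb D(s)$.

Consider the box given by $\xi,\xi'\in-iI$ and $t\in[-t_0,t_0]$. It lies in $\mathbb D(s_0)$ for a constant $s_0\ge1$. We have

$$\Phi_{g,F}(x,t)=F^{ft}(t)e^{-x^2/2}T_g(-ix,t).$$

Hence Lemma 1 gives $T_{\hat g}=(F^{ft}/\hat F^{ft})T_g+O(n^{-1/20})$ on the box, and so $D=O(n^{-1/20})$ there. Next, use

$$\Phi_{g,F}(x,t)=1+it\int g(u)\phi(u-x)\,du+O(t^2)$$

for both pairs at $t=n^{-1/40}$. This gives $U=O(n^{-1/40})$ on $-iI$.

Let $G_N$ consist of the Taylor terms of $G$ in $\xi^j\xi'^{j'}t^l$ with $j+j'+2l<N$. For $R\ge2$, Cauchy's estimates for $z\mapsto G(z\xi,z\xi',z^2t)$ yield

$$|G-G_N|\le Ce^{3LR^2A^2}\{s/(RA)\}^N\quad\text{on }\mathbb D(s),\quad s\le A. \tag{8}$$

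By (P1) in each variable and Cauchy's estimates, the coefficients of $G_N$ are at most $C^N$ times its maximum on the box. Thus, with $C_1\ge1$ independent of $R$,

$$|G_N|\le(C_1A)^N\big[n^{-1/40}+e^{3LR^2A^2}\{s_0/(RA)\}^N\big]\quad\text{on }\mathbb D(A).$$

Take $R=eC_1s_0$ and $N=\lceil(3+3LR^2)A^2\rceil$. The second term here and the bound (8) at $s=A$ are then $O(e^{-3A^2})$. If $c_1$ is small, then $(C_1A)^N\le n^{1/80}$, so the first term is at most $n^{-1/80}\le e^{-3A^2}$. This proves (3).

For real $x$ and complex $|z|\le A/2$, Fourier inversion gives

$$K_{2/A}(u-x)e^{zu}=\frac1{2\pi}\int_{-A/2}^{A/2}K^{ft}(2s/A)e^{-isx}e^{i(s-iz)u}\,ds. \tag{9}$$

This is a mixture of the functions $e^{i\xi u}$ with $|\xi|\le A$, and the mixing measure has total variation at most $A$. Taking $z=x$ and using (3), we obtain

$$\Big|\int K_{2/A}(u-x)\phi(u-x)\eta(u)\,du\Big|\le CAe^{-3A^2}.$$

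Now (4) follows from (7). ∎

**Proof of Lemma 3.** The constant $c_2$ is taken small enough for each inequality below. Let $\mathcal Q$ be the square $|\operatorname{Re}t|,|\operatorname{Im}t|\le3B$, on which $|t|\le5B\le A^2$. Cut it along $\operatorname{Im}t=1/(2L)$ into a lower closed rectangle $\mathcal Q_-$ and an upper one $\mathcal Q_+$.

Let $x_*$ maximize $g(u)-u^2/(12B)$. Then $x_*^2\le24LB\le A^2/16$ and $g'(x_*)=x_*/(6B)$. The function

$$G(v)=g(x_*+v)-g(x_*)-g'(x_*)v$$

satisfies $G(v)\le v^2/(12B)$ and $|G(v)|\le Lv^2/2$. Consequently,

$$|e^{itG(v)}|\le e^{v^2/4}\quad\text{for }t\in\mathcal Q_-. \tag{10}$$

For $f\in\{g,\hat g\}$, define

$$N_f(t)=\int K_{2/A}(v)\exp\big\{it[f(x_*+v)-g(x_*)-g'(x_*)v]-v^2/2\big\}\,dv .$$

By (10), on $\mathcal Q_-$ we have

$$|N_g(t)-N_g(0)|\le\tfrac52LB\int v^2|K_{2/A}(v)|\,dv\le\tfrac14 .$$

Since $N_g(0)\to1$, it follows that $|N_g|\ge1/2$ on $\mathcal Q_-$.

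The integrand of $N_{\hat g}$ has the additional factor $e^{it\eta(x_*+v)}$. For $|v|\le A/4$, this factor is bounded, by (4) and $\beta\ge2$. For $|v|>A/4$, its modulus is at most $e^{10LB}\le e^{v^2/4}$. Therefore $\gamma_-=N_{\hat g}/N_g$ is holomorphic and bounded by $C$ on $\mathcal Q_-$.

Apply (9) with $x=x_*$ and $z=x_*-itg'(x_*)$, noting that $|z|\le2|x_*|\le A/2$. It represents $N_f(t)$ as a mixture of the values $T_f(\xi',t)$ with $|\xi'|\le A$. The mixing measure is the same for both $f$, and its total variation is at most $Ae^{25LB}\le e^{A^2}$. Integrating (3) against it and dividing by $N_g$ gives

$$|T_{\hat g}(\xi,t)-\gamma_-(t)T_g(\xi,t)|\le Ce^{-2A^2}\quad\text{for complex }|\xi|\le A,\ t\in\mathcal Q_-. \tag{11}$$

Repeat the construction at a minimizer of $g(u)+u^2/(12B)$. Now $G(v)\ge-v^2/(12B)$, so (10) holds on $\mathcal Q_+$. We obtain a bounded holomorphic function $\gamma_+=N^+_{\hat g}/N_g^+$ on $\mathcal Q_+$, with $|N_g^+|\ge1/2$. On the common edge of the rectangles, integrate (11) against the mixing measure of $N^+$. This gives $|\gamma_+-\gamma_-|\le Ce^{-A^2}$ on that edge.

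Let $\gamma$ be the Cauchy integral over $\partial\mathcal Q$ of the function which equals $\gamma_\pm$ on $\partial\mathcal Q\cap\mathcal Q_\pm$. It is holomorphic and bounded by $C$ for $|t|\le2B$. For real $|t|\le B$, add Cauchy's formulas for the two rectangles. They show that $\gamma(t)-\gamma_-(t)$ is, up to sign, the Cauchy integral of $\gamma_+-\gamma_-$ along the common edge. That edge has distance $1/(2L)$ from the real axis, so the difference is $O(Be^{-A^2})$. Since $|T_g|\le1$ at real arguments, (5) follows.

At $\xi=t=0$, (5) gives $\gamma(0)=1+O(e^{-A^2/2})$. At $\xi=0$ and $t=e^{-A^2/4}$, we have $T_{\hat g}-T_g=itU(0)+O(t^2)$, so also $\gamma(t)=1+O(e^{-A^2/2})$. As $\gamma''$ is bounded near zero, $\gamma'(0)=O(e^{-A^2/4})$. ∎

**Proof of Lemma 4.** Put

$$r(x)=\min_{1\le j\le k}\big(\tau/|g^{(j)}(x)|\big)^{1/j},$$

so that $\tau/L\le r(x)\le C\tau^{1/k}$. Fix $x\in S$ and write $q(v)=g(x+v)-g(x)$. For some $1\le j\le k$ we have $|q^{(j)}|\ge\kappa/2$ throughout $[-\ell,\ell]$. By Rolle's theorem, $q'$ has at most $k-1$ zeros there. Hence $\{|v|\le\ell:|q(v)|\le6\tau\}$ has at most $k$ components.

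Let $V$ be a component, let $|V|$ be its length, and put $\rho=\max_V|v|\le1$. If $|V|\le\rho/2$, then $V\subset\{\rho/2\le|v|\le\rho\}$.

Suppose instead that $|V|>\rho/2$. The $j$th difference of $q$ across $V$ shows that $|V|^j\le C\tau$, whence $\rho^k\le C\tau$. The Taylor polynomial of $q$ at zero of degree $k$ is therefore $O(\tau)$ on $V$. Rescaling by $\rho$ and using the equivalence of norms on polynomials of degree $k$, we get $|g^{(i)}(x)|\rho^i\le C\tau$ for $1\le i\le k$. Thus $\rho\le Cr(x)$. The covering property follows with $\rho_0=Cr$ for a sufficiently large $C\ge2$.

Apply the same zero count and difference argument to $g'$, on a bounded number of intervals covering $S$. It shows that $\{x\in S:|g'(x)|\le u\}$ has measure at most $Cu^{1/(k-1)}$ for all $u>0$. Since $r(x)>s$ implies $|g'(x)|<\tau/s$,

$$\int_Sr(x)^{2\beta}dx\le C\int_0^{C\tau^{1/k}}s^{2\beta-1}(\tau/s)^{1/(k-1)}ds\le C\tau^{(2\beta+1)/k}.\qquad\blacksquare$$

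**Proof of Theorem 1.** The complement of $\Omega_n$ contributes $O(n^{-1/4})$ to the risks, so we work on $\Omega_n$. Part (a) follows from (4).

For (b) and (c), fix $x\in S$ and put $q(v)=g(x+v)-g(x)$. Call a quantity *negligible* if it is $O(A^{-p})$ for every $p$, uniformly in $x$, $g$, $F$ and the outcome in $\Omega_n$.

*Step 1: isolating a horizontal band.* Put $M=\lfloor\sqrt A\rfloor$ if $k=1$, and $M=\lfloor A\rfloor$ if $k\ge2$. We use a standard cut-off [16, Section 1.4]. Convolve the indicator of $[-1/2,1/2]$ with $M$ copies of a fixed smooth even density, rescaled to have support in $[-1/(2M),1/(2M)]$. The result $\chi_M$ is even and supported in $[-1,1]$, with $\chi_M(0)=1$ and $|\chi_M^{(j)}|\le(CM)^j$ for $j\le M$. Define

$$\Xi_\gamma(y)=\frac1{2\pi}\int\chi_M(t/B)\gamma(t)e^{ity}dt .$$

Cauchy's estimates give $|\gamma^{(j)}|\le C(M/B)^j$ on $[-B,B]$ for $j\le M$. Integrating by parts $M$ times, we find

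$$|\Xi_\gamma(y)|\le CB\min\Big\{1,\Big(\frac{\tau}{e|y|}\Big)^M\Big\},\qquad\tau=C_2M/B, \tag{12}$$

with an absolute constant $C_2$. Also $\int\Xi_\gamma=\gamma(0)$ and $|\int y\,\Xi_\gamma(y)\,dy|=|\gamma'(0)|$. Put

$$\Gamma_\gamma(y)=\int_{-2\tau}^{2\tau}s\,\Xi_\gamma(y-s)\,ds .$$

By (12) and Lemma 3, $\Gamma_\gamma(y)-y$ is negligible for $|y|\le\tau$. Further, $|\Gamma_\gamma|\le CB$ everywhere, and $|\Gamma_\gamma(y)|\le CB(\tau/|y|)^M$ for $|y|\ge4\tau$. The same holds for $\Gamma_1$, defined with the constant $1$ in place of $\gamma$. Consider the integrable function

$$f(v)=\phi(x+v)\big\{\Gamma_1\big(q(v)+\eta(x+v)\big)-\Gamma_\gamma\big(q(v)\big)\big\}.$$

Its Fourier transform is

$$f^{ft}(\xi)=\frac{e^{-i\xi x}}{2\pi}\int_{-2\tau}^{2\tau}\!\int s\,e^{-it(s+g(x))}\chi_M(t/B)\{T_{\hat g}(\xi,t)-\gamma(t)T_g(\xi,t)\}\,dt\,ds .$$

By (4), $|\eta(x+v)|\le\tau/2$ for $|v|\le1$. Together with (5), this gives $|f|\le CB$ and

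$$|f^{ft}(\xi)|\le CBe^{-A^2/2}\quad\text{for }|\xi|\le A, \tag{13}$$

$$f(v)-(\phi\eta)(x+v)\ \text{ is negligible for }|v|\le\tau/(2L), \tag{14}$$

$$|f(v)|\le CB\big(2\tau/|q(v)|\big)^M\quad\text{if }|v|\le1\text{ and }|q(v)|\ge6\tau. \tag{15}$$

*Step 2: replacing a narrow kernel by a polynomial.* If $k=1$, put $m=M$ and $\rho_0=12\tau/\kappa$. If $k\ge2$, put $\Lambda=\lceil\log^2A\rceil$ and $m=\lfloor A/\Lambda^{k+1}\rfloor$, and take $\rho_0=\rho_0(x)$ from Lemma 4. In both cases set

$$h=e^2\rho_0/m .$$

Then $h\ge cA^{-2}$ and $h/\tau\le A^{-c}$. Hence $K_h$ is negligible on $\{|v|\ge\tau/(2L)\}$, both uniformly and in $L_1$.

We construct a polynomial $W$ such that

$$(W-K_h)f\ \text{ is negligible on }[-\ell,\ell], \tag{16}$$

$$|W(v)|\le\{A(1+|v|)\}^{N_1}\ \text{ on }\mathbb R,\qquad N_1=O(A/\log^2A). \tag{17}$$

Let $P$ be the Taylor polynomial of $K_h$ at zero of degree $m-1$. Since $m!\ge(m/e)^m$,

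$$|P(v)-K_h(v)|\le h^{-1}\{|v|/(e\rho_0)\}^m\quad\text{for all real }v. \tag{18}$$

For $k=1$, take $W=P$. If $\rho_0\le|v|\le\ell$, then $|q(v)|\ge\kappa|v|/2\ge6\tau$, so (15) gives $|f(v)|\le CB(\rho_0/|v|)^m$. By (18), we conclude that $|(W-K_h)f|\le CBh^{-1}e^{-m}$ on all of $[-\ell,\ell]$. This proves (16), and (17) also follows from (18).

For $k\ge2$, the other branches of the graph in the band must be removed. Let

$$V_p(u)=\sum_{0\le j\le p/8}\binom pj u^j(1-u)^{p-j}.$$

This polynomial takes values in $[0,1]$ on $[0,1]$ and satisfies $|V_p(u)|\le(1+2u)^p$ for $u\ge0$. By Hoeffding's inequality, $V_p\ge1-e^{-p/128}$ on $[0,1/16]$ and $V_p\le e^{-p/32}$ on $[1/4,1]$. With $m_i=m\Lambda^i$ and the radii of Lemma 4, set

$$W(v)=P(v)\prod_{i\ge1}V_{m_i}(v^2/\rho_i^2).$$

Then (17) holds, because $m_k\le A/\Lambda$ and $\rho_i\ge c/A$. We check (16) on four sets which cover $[-\ell,\ell]$. On the last three, $K_h$ is negligible.

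- For $|v|\le\tau/(2L)\le\rho_0/4$, both $P-K_h$ and every $V_{m_i}-1$ are negligible.
- For $\tau/(2L)\le|v|\le\rho_0$, the polynomial $P$ is negligible and the other factors lie in $[0,1]$.
- For $\rho_i/2\le|v|\le\rho_i$, the factors with index above $i$ lie in $[0,1]$, and the $i$th is at most $e^{-m_i/32}$. The remaining factors, including $P$, contribute at most $\exp(Cm_{i-1}\log A)=e^{o(m_i)}$. So $W$ is negligible.
- At all other points, $|q(v)|>6\tau$. There $|f|\le CB3^{-M}$ by (15), whereas $|W|\le e^{o(A)}$ by (17).

*Step 3: testing.* Put $N=\lfloor\ell A/(4C_2)\rfloor$. Let $Z$ be the convolution of the indicator of $[-\ell/2,\ell/2]$ with the kernel $\Xi_1$, constructed with $(N,A)$ in place of $(M,B)$. Then $Z^{ft}$ is supported in $[-A,A]$. By (12), $|Z|\le CA$, the function $Z-1$ is negligible on $[-\ell/4,\ell/4]$, and

$$|Z(v)|\le CA\{\ell/(2e|v|)\}^N\quad\text{for }|v|\ge\ell .$$

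In view of (17), $\int_{|v|\ge\ell}|WZ|$ is negligible and $\int|WZ|\le e^{o(A)}$. Multiplication by a polynomial does not enlarge the support of a Fourier transform. Parseval's identity and (13) therefore show that $\int WZf$ is negligible.

On the other hand, (16), (14) and the decay of $K_h$ show that

$$\int WZf-\int K_h(v)(\phi\eta)(x+v)\,dv$$

is negligible. By (7), we conclude that $|\eta(x)|\le Ch^\beta$.

For $k=1$ we have $h\asymp1/B\asymp1/d_n$, which proves (b). For $k\ge2$ we have $\tau\asymp1/A$ and

$$|\eta(x)|^2\le C\{\Lambda^{k+1}\rho_0(x)/A\}^{2\beta}.$$

The uniform and integral bounds on $\rho_0$ in Lemma 4 now give (c). ∎

**Proof of Lemma 5.** Put $\mu_l(x)=E\{g_1(x+\delta_1)^l-g_2(x+\delta_1)^l\}$. Always $|\mu_l|\le2^{l+1}$. For $l\le\lceil5d_n\rceil$, a Fourier expansion and (6) give

$$|\mu_l(x)|\le2^{l+1}\sum_{|j|>3\sqrt{\log n}/\sigma}e^{-\sigma^2j^2/2}\le C2^ln^{-4}.$$

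The Hermite polynomials satisfy $\phi(y-s)=\phi(y)\sum_lH_l(y)s^l/l!$ and $\int|H_l|\phi\le\sqrt{l!}$. Hence the $L_1$-distance between the two densities of $Y_j$ given $X_j=x$ is at most

$$\sum_{l\ge1}\frac{|\mu_l(x)|}{\varsigma^l\sqrt{l!}}\le Cn^{-4}+\sum_{l>5d_n}\frac{2(2/\varsigma)^l}{\sqrt{l!}}=O(n^{-2}),$$

by Stirling's formula. The bound is uniform in $x$. Condition on the design and sum over the $n$ observations. ∎

**Proof of Theorem 2.** An affine change of the covariate and a rescaling of the response alter only $\sigma$, $\varsigma$ and the constants of the classes. As $L$ is large, we may therefore assume that $S=[-\pi/4,\pi/4]$ and $\kappa=1/2$. In this proof we redefine

$$A=\lceil3\sqrt{\log n}/\sigma\rceil,\qquad B=\lceil5d_n\rceil,$$

so that $A\le B\le A^2$. We construct $g_1,g_2\in\mathcal H_k$ to which Lemma 5 applies. By Le Cam's two-point inequality, the maximal risk is then at least a constant times their squared distance in the relevant norm.

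For $k=1$, put $N=A+B+1$ and

$$g_{1,2}(x)=\sin x\pm N^{-\beta}\cos(Nx).$$

As in the lower bound of [4], the even powers of the perturbation cancel. For $l\le B$, all frequencies of $g_1^l-g_2^l$ therefore have modulus at least $N-B>A$, which gives (6). Both functions lie in $\mathcal H_1$, and $\int_S(g_1-g_2)^2\asymp d_n^{-2\beta}$.

Now let $2\le k<\beta$. We perturb the function at a critical point, and then cancel the change in the moments by a much smaller perturbation outside $S$.

*Step 1: the base function.* Put $I_*=[\pi/2,3\pi/2]$. Choose a smooth $2\pi$-periodic function $g_0$ with $|g_0|\le1$, with $g_0(x)=x^k$ on $S$, and with $g_0(x)=\sin x$ on $I_*$. Choose a smooth $2\pi$-periodic $\zeta$ with values in $[0,1]$ which equals $1$ on $I_*$ and $0$ on $S$. Set

$$N=B^3,\qquad w=N^{-\beta},\qquad g_*(x)=g_0(x)+w\,\zeta(x)\cos(Nx).$$

Let $\mathcal V$ be the space of real functions $Q(x,y)$ which are trigonometric polynomials of degree at most $A$ in $x$ and algebraic polynomials of degree at most $B$ in $y$. Define

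$$\|Q\|=\max_{\mathbb R\times[-1,1]}|Q|,\qquad\langle G,Q\rangle_*=\int_0^{2\pi}\zeta(x)\,G(x,g_*(x))\,Q(x,g_*(x))\,dx,$$

and $\|Q\|_*^2=\langle Q,Q\rangle_*$. We claim that, for a constant $C_3\ge1$,

$$\|Q\|\le\Theta\|Q\|_*\quad\text{for all }Q\in\mathcal V,\qquad\Theta=B^{C_3A}. \tag{19}$$

In particular, $\langle\cdot,\cdot\rangle_*$ is an inner product.

To prove (19), let $\mu=\max_{I_*}|Q(x,g_*(x))|$. For $|v|\le w$, the trigonometric polynomial $Q(x,\sin x+v)$ has degree at most $2B$. It is bounded by $\mu$ at those points of $I_*$ where $w\cos(Nx)=v$, and these form a $2\pi/N$-net of $I_*$. Since $B^2/N\to0$, (P3) shows that it is bounded by $2\mu$ on all of $I_*$.

Thus, for every $y\in[-1,1]$, we have $|Q(\cdot,y)|\le2\mu$ on $\{x\in I_*:|\sin x-y|\le w\}$. This set contains an interval of length $w$. Lagrange interpolation in the variable $e^{ix}$, at $2A+1$ equidistant points of that interval, gives

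$$\|Q\|\le2\mu(2A+1)(CA/w)^{2A}.$$

Finally, on $I_*$ the function $Q(x,g_*(x))$ is a trigonometric polynomial of degree at most $2B^4$. By (P3), its modulus is at least $\mu/2$ on an interval of length $cB^{-8}$. Hence $\mu\le CB^4\|Q\|_*$, and (19) follows.

*Step 2: the perturbation.* For a small constant $c_3>0$, put

$$M=14\log\Theta,\qquad r=(c_3M/B)^{1/k},\qquad\alpha=(r/M)^\beta .$$

Then

$$r\asymp(\log n)^{-1/(2k)}(\log\log n)^{2/k},\qquad\alpha^2\asymp(\log n)^{-s_k}(\log\log n)^{2\beta(2/k-1)}. \tag{20}$$

In particular, $B\alpha\le1$, $Ar\le M/10$ and $\cosh(1/(2r))\ge M$.

Let $\zeta_0$ be a smooth function with values in $[0,1]$ which equals $1$ on $[-1/2,1/2]$ and is supported in the interior of $S$. Define

$$\psi(z)=\alpha e^{-\cosh(z/r)},\qquad\lambda(x)=\zeta_0(x)\psi(x)\cos\{M\sinh(x/r)\},$$

and extend $\lambda$ periodically. Since $e^{-\cosh s}\cosh^js$ is bounded for each $j$,

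$$\|\lambda^{(j)}\|_\infty\le C(r/M)^{\beta-j},\qquad j=0,\dots,\beta. \tag{21}$$

We claim that the linear functional

$$\mathcal L(Q)=\int_S\int_{-\lambda(x)}^{\lambda(x)}Q(x,x^k+v)\,dv\,dx$$

satisfies

$$|\mathcal L(Q)|\le\Theta^{-6}\|Q\|\quad\text{for all }Q\in\mathcal V. \tag{22}$$

Let $\|Q\|=1$. The range $|x|\ge1/2$ contributes $O(e^{-M})$. For the remaining range, expand

$$\int_{-\psi(z)\cos\theta}^{\psi(z)\cos\theta}Q(z,z^k+v)\,dv=\sum_{l\text{ odd},\ |l|\le B+1}q_l(z)e^{il\theta}.$$

Only odd $l$ occur, because the left side is an odd polynomial in $\cos\theta$. The coefficients $q_l$ are entire, and they are bounded by the maximal modulus of the left side over real $\theta$.

Write $z=r(s+i\vartheta)$, where $|rs|\le1/2$ and $|\vartheta|\le1$. Then $|z|^k+\alpha\le1/2$, and

$$|\psi(z)|\le\alpha e^{-(\cosh s)/2},\qquad|\operatorname{Im}z^k|\le Cr^k|\vartheta|\cosh s .$$

By (P1) and (P2), $|Q(z,y)|\le\exp(A|\operatorname{Im}z|+CB|\operatorname{Im}y|)$ for $|y|\le1/2$. As $Br^k=c_3M$, a sufficiently small $c_3$ gives

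$$|q_l(z)|\le C\exp\{(0.3M|\vartheta|-1/2)\cosh s\}.$$

If $l\vartheta\ge0$, we also have

$$|e^{ilM\sinh(z/r)}|=e^{-lM\cosh s\sin\vartheta}\le e^{-0.8M|\vartheta|\cosh s}.$$

In the integral $\int_{-1/2}^{1/2}q_l(x)e^{ilM\sinh(x/r)}dx$, replace the segment by the other three sides of the rectangle of height $r$ on which $l\vartheta\ge0$. On these sides, the modulus of the integrand is at most

$$C\exp\{-(M|\vartheta|+1)(\cosh s)/2\}\le Ce^{-M/2}.$$

Summing over $l$ gives $|\mathcal L(Q)|\le CB\Theta^{-7}$, which proves (22).

*Step 3: exact matching.* For $G\in\mathcal V$ with $\|G\|_*\le\Theta^{-4}$, put

$$e_G(x)=\zeta(x)G(x,g_*(x)),\qquad g_1=g_*+\lambda+e_G,\qquad g_2=g_*-\lambda .$$

By (P1), every $Q\in\mathcal V$ satisfies $|Q|\le2\|Q\|$ and $|\partial_yQ|\le2B^2\|Q\|$ for real $x$ and real $|y|\le1+2w$. With (19), this gives $|e_G|\le2\Theta^{-3}\le w$. Since $\zeta\lambda=0$, Taylor's formula yields

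$$\int_0^{2\pi}\int_{g_2(x)}^{g_1(x)}Q(x,y)\,dy\,dx=\mathcal L(Q)+\langle G,Q\rangle_*+\mathcal R_G(Q). \tag{23}$$

The remainder is linear in $Q$, continuous in $G$, and bounded by $CB^2\Theta^{-6}\|Q\|$. By (19) and (22),

$$|\mathcal L(Q)+\mathcal R_G(Q)|\le CB^2\Theta^{-5}\|Q\|_*\le\Theta^{-4}\|Q\|_* .$$

Send $G$ to the element of $\mathcal V$ which represents $-\mathcal L-\mathcal R_G$ in the inner product $\langle\cdot,\cdot\rangle_*$. This is a continuous map of the ball $\|G\|_*\le\Theta^{-4}$ into itself, so it has a fixed point by Brouwer's theorem. For that $G$, (23) vanishes for all $Q\in\mathcal V$. Taking $Q=y^{l-1}\cos(jx)$ and $Q=y^{l-1}\sin(jx)$ gives (6).

By (P1) and (P2), the derivatives of $e_G$ up to order $\beta$ are bounded by $B^C\Theta^{-3}=o(1)$. Together with (21), this shows that $g_1,g_2$ are bounded by $2$ and belong to $\mathcal H$ for large $L$. Their $k$th derivatives equal $k!+o(1)$ on $S$, so they belong to $\mathcal H_k$. Finally,

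$$g_1(0)-g_2(0)=2\alpha/e,\qquad\int_S(g_1-g_2)^2\ge c\,\alpha^2r .$$

Both lower bounds now follow from (20). ∎

**Proof of Theorem 3.** Normalize $S$ and $\kappa$ as in the previous proof. Put $\omega=C_4\sqrt{\log n}$ with $C_4$ large, and $\alpha=\omega^{-\beta}$. For (a) and (b), take

$$g_\pm(x)=\sin x\pm\alpha\cos(\omega x).$$

These functions lie in $\mathcal H_1$, and $\int_S(g_+-g_-)^2\asymp(\log n)^{-\beta}$. Their conditional means $p_\pm(x)=Eg_\pm(x+\delta_1)$ satisfy

$$|p_+-p_-|\le2e^{-\sigma^2\omega^2/2}\le n^{-2}.$$

(a) Condition on the design. At any $x$, the variance of the estimator is at least $\varsigma^2\sum_jw_j(x)^2$. Its expectations under $g_+$ and $g_-$ differ by at most $n^{-3/2}\{\sum_jw_j(x)^2\}^{1/2}$, which is no more than one standard deviation. Hence $|g_+(x)-g_-(x)|^2$ is at most three times the sum of the two mean squared errors. Integrate over $S$ and over the design.

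(b) Under $g_\pm$, take

$$\varepsilon_j=g_\mp(X_j+\delta_j')-p_\mp(X_j)+Z_j,$$

with new independent variables $\delta'_j\sim N(0,\sigma^2)$ and $Z_j\sim N(0,1)$. These errors are centred and have bounded variance. The two laws of $Y_j$ are translates of the law of

$$g_+(X_j+\delta_j)+g_-(X_j+\delta_j')+Z_j,$$

and the two shifts differ by at most $n^{-2}$. The laws of the data therefore have total variation distance $O(1/n)$, and the two-point inequality applies.

(c) Take $g_\pm(x)=x\pm\alpha\cos(\omega x)$, and let $\phi_s$ denote the $N(0,s^2)$ density. Expand

$$\phi_\varsigma(z-\alpha\cos\theta)-\phi_\varsigma(z+\alpha\cos\theta)=\sum_{l\text{ odd}}q_l(z)e^{il\theta}.$$

The series converges uniformly for real $z$ and $\theta$. Its coefficients are entire, with

$$|q_l(s+iv)|\le C\exp\{v^2/(2\varsigma^2)-s^2/(4\varsigma^2)\}.$$

The difference of the two densities of $Y_j$ given $X_j=x$ is

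$$\sum_{l\text{ odd}}\int q_l(y-u)e^{il\omega u}\phi_\sigma(u-x)\,du .$$

Move the $l$th integral to the line $\operatorname{Im}u=l\omega/(\sigma^{-2}+\varsigma^{-2})$. Its $L_1$-norm in $y$ is then at most $Ce^{-cl^2\omega^2}$, uniformly in $x$. For large $C_4$ these bounds sum to $O(n^{-2})$, and the two-point inequality completes the proof. ∎
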